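# OPTIMALITY CONDITIONS FOR CONVEX SET OPTIMIZATION PROBLEMS WITH VARIABLE DOMINATION STRUCTURES: RIGIDITY AND A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the variable domination structures under which convex set optimization with the upper set less relation behaves like convex programming. Let $\mathcal K$ be a continuous map with closed, convex, pointed cones as values, defined on an open convex subset of a Banach space. Local minimal solutions of all convex problems with compact values are global if and only if $\mathcal K$ is *flat*: a functional that is positive at one outcome is positive at every outcome on the same level. On the whole space, only constant maps are flat. On proper subsets there are others. For flat structures with solid cones, a multiplier rule characterizes the weakly minimal solutions of locally bounded cone-convex problems. Finally, we prove a dichotomy for every fixed structure with solid cones that is semialgebraic over $\mathbb Q$, in dimension at least three. Verifying the optimality of a point of a linear problem, up to a given tolerance, takes polynomial time if the structure is flat and is coNP-hard otherwise.

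*2020 Mathematics Subject Classification.* 90C46, 90C29, 49J53, 90C60.

*Key words and phrases.* Set optimization, variable domination structure, upper set less relation, sufficient optimality conditions, coderivative, rigidity, complexity dichotomy.

## 1. Introduction

A variable domination structure, in the sense of Yu [21], attaches to each outcome $y$ its own cone $\mathcal K(y)$ of deteriorations. Eichfelder and Pilecka [9] used such structures to compare sets. This gives a meaning to the problem

$$(P_{\mathcal K})\qquad \mathcal K-\operatorname*{Min}_{x\in S}F(x)$$

for a set-valued map $F$. The lower set less relation compares best cases. The upper one compares worst cases and underlies robust multiobjective optimization [7, 11].

Köbis, Le, Tammer and Yao [15] obtained necessary conditions, in terms of coderivatives, for strongly and strictly minimal solutions of $(P_{\mathcal K})$. For the lower relations they passed to the vector approach, which is treated in [1, 6]. They observed that this passage is unavailable for the upper relations, and handled those through the composite map $x\mapsto\bigcup_{y\in F(x)}(y-\mathcal K(y))$.

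Their work raises the question of when such conditions can identify the solutions. With a fixed cone, convexity of the problem provides the answer. Convex sets are then compared by their support functions [14], and the scalarizations behind the Fermat rules of [4] are convex. With a variable cone, scalarizations are available [10], but the composite map need not have convex values. Requiring $\mathcal K$ to have a convex graph is no remedy, since that already forces it to be constant [8].

We show that the answer is governed by one property. Call a continuous map $\mathcal K$, with closed, convex, pointed cones as values and an open convex domain $\Omega$, *flat* if

$$y,z\in\Omega,\quad \xi\in\mathcal K(y)^+,\quad \xi(z)=\xi(y)\quad\Longrightarrow\quad \xi\in\mathcal K(z)^+ .\tag{1.1}$$

Our main results concern the upper relation.

1. Local minimal solutions of all convex problems with compact values are global exactly when $\mathcal K$ is flat (Theorem 4.3). This holds in every Banach space, and neither transitivity nor interior points are assumed.
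2. A flat structure on the whole space is constant. On proper subsets, we find all flat Bishop–Phelps structures in Hilbert spaces and all flat polyhedral structures with continuous extreme generators, in dimension at least three (Theorem 3.6). In Asplund spaces, flatness is a condition on the coderivative of $\mathcal K$ (Theorem 3.5).
3. For solid cones, a multiplier rule is necessary and sufficient in all locally bounded cone-convex problems exactly when $\mathcal K$ is flat (Theorem 5.2).
4. Let $\mathcal K$ be solid and semialgebraic over $\mathbb Q$, with $\Omega\subseteq\mathbb R^m$ and $m\ge3$. Then verifying optimality in linear problems, up to a tolerance, is polynomial if $\mathcal K$ is flat and coNP-hard otherwise (Theorem 5.3).

The last result shows that the obstruction does not lie in a particular multiplier rule. Unless $\mathrm{NP}=\mathrm{coNP}$, no nonconstant structure of this kind on $\mathbb R^m$ admits any necessary and sufficient condition with polynomially checkable certificates.

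Several ideas come from elsewhere. Asking which preferences make a whole class of problems convex follows Figalli, Kim and McCann [12], who did so for screening. Condition (1.1) is an analogue, for partial orders, of the planar indifference sets of Dekel's betweenness preferences [5]. The orders in Example 3.2 occur in timelike Funk geometry [18]. Forcing Boolean values by nonconvex quadratic terms is a classical device; see [20], and [17] for the hardness of optimality tests in nonconvex programming.

Section 2 fixes the assumptions and tools. Section 3 introduces the solution concepts and studies flat structures. Section 4 compares local and global solutions, and includes a counterpart for the lower relation. Section 5 contains the multiplier rule and the dichotomy.

## 2. Preliminaries

Let $Y$ be a real Banach space with closed unit ball $\mathbb B$, and let $\Omega\subseteq Y$ be nonempty, open and convex. Put $r(y):=\operatorname{dist}(y,Y\setminus\Omega)\in(0,\infty]$, with $1/\infty:=0$. For a closed convex cone $C$ with positive dual cone $C^+$, the Hahn–Banach theorem gives

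$$\operatorname{dist}(d,C)=\max_{\xi\in C^+,\ \|\xi\|\le1}-\xi(d),\qquad \operatorname{dist}(\xi,C^+)=\sup_{d\in C\cap\mathbb B}-\xi(d).\tag{2.1}$$

**Standing assumption.** The values of $\mathcal K:\Omega\rightrightarrows Y$ are closed, convex, pointed cones. The map is continuous, in the sense that $\operatorname{dist}(\cdot,\mathcal K(z))\to\operatorname{dist}(\cdot,\mathcal K(y))$ uniformly on bounded sets as $z\to y$.

In finite dimensions, this continuity means lower semicontinuity together with a relatively closed graph. We call $\mathcal K$ *solid* if all its values have interior points.

By (2.1), the map $y\mapsto\mathcal K(y)^+$ is continuous in the same sense. Hence both maps are lower semicontinuous and have relatively closed graphs. Moreover, the sets

$$\{(y,d):d\in\operatorname{int}\mathcal K(y)\},\qquad\{(y,\xi):\xi\in\operatorname{int}\mathcal K(y)^+\}$$

are open. Indeed, a closed convex set that is within $\rho$ of every point of $d+2\rho\mathbb B$ contains $d+\rho\mathbb B$. We use these facts without comment.

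The Fréchet and limiting normal cones are denoted by $\hat N$ and $N$, and the Fréchet subdifferential by $\hat\partial$; see [16]. We write $x^*\in\hat D^*\mathcal K(y,d)(y^*)$ if $(x^*,-y^*)\in\hat N(\operatorname{Gr}\mathcal K,(y,d))$, and define $D^*$ in the same way with $N$. Products carry the sum norm. In Asplund spaces, limiting normals to a locally closed set are sequential weak$^*$ limits of Fréchet normals at nearby points, and the following two results hold.

- *Fuzzy sum rule* [16, Theorem 2.33]. Let a continuous convex function $\psi$ have a local minimum at $z$ on a locally closed set $\Gamma$. For each $\delta>0$ there are points $z_1$ and $z_2\in\Gamma$, both within $\delta$ of $z$, such that $\partial\psi(z_1)+\hat N(\Gamma,z_2)$ contains an element of norm at most $\delta$.
- *Mean value theorem* [16, Theorem 3.49]. If $g$ is continuous near $[a,b]$ and $a\ne b$, there are $w_k\to w\in[a,b]$ and $x_k^*\in\hat\partial g(w_k)$ with $\liminf_k x_k^*(b-a)\ge g(b)-g(a)$.

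## 3. Solution concepts and flat domination structures

### 3.1. Set relations and solution concepts

For $B\subseteq\Omega$, put

$$B^{\downarrow}:=\Omega\cap\bigcup_{b\in B}(b-\mathcal K(b)),\qquad B^{\Downarrow}:=\Omega\cap\bigcup_{b\in B}(b-\operatorname{int}\mathcal K(b)).$$

The set $B^\Downarrow$ is open, and $B^\downarrow$ is closed in $\Omega$ if $B$ is compact. As in [9, 15], for nonempty $A,B\subseteq\Omega$ we define

$$A\preccurlyeq_uB\iff A\subseteq B^\downarrow,\qquad A\preccurlyeq_lB\iff B\subseteq\bigcup_{a\in A}(a+\mathcal K(a)).$$

The relations $\prec_u$ and $\prec_l$ are obtained by replacing the cones with their interiors.

**Definition 3.1.** Let $S$ be a subset of a Banach space $X$, let $F:S\rightrightarrows\Omega$ have nonempty values, and let $t\in\{u,l\}$. With respect to (w.r.t.) $\preccurlyeq_t$, a point $\bar x\in S$ is

- *minimal* if $x\in S$ and $F(x)\preccurlyeq_tF(\bar x)$ imply $F(\bar x)\preccurlyeq_tF(x)$;
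- *strictly minimal* if they imply $x=\bar x$;
- *weakly minimal*, for solid $\mathcal K$, if no $x\in S$ satisfies $F(x)\prec_tF(\bar x)$.

The *local* notions restrict $x$ to a neighborhood of $\bar x$.

We call $(P_{\mathcal K})$ *$t$-convex* if $S$ is convex, the values of $F$ are compact and convex, and

$$F((1-\lambda)x+\lambda x')\preccurlyeq_t(1-\lambda)F(x)+\lambda F(x')\qquad(x,x'\in S,\ 0\le\lambda\le1).\tag{3.1}$$

We call it *linear* if $S\subseteq\mathbb R^n$ is a polytope and $F(x)=\operatorname{conv}\{f_1(x),\dots,f_k(x)\}$ with affine maps $f_j$. These are the multiobjective linear programs with polytopal uncertainty in the objective. They are $u$-convex for every $\mathcal K$, because (3.1) holds with "$\subseteq$".

### 3.2. Flat domination structures

Recall that $\mathcal K$ is flat if it satisfies (1.1).

**Example 3.2.** Let $I$ be a nonempty, closed, bounded, convex set of ideal outcomes, disjoint from $\Omega$, and put $\mathcal K(y):=\operatorname{cone}(y-I)$. An improvement is then a move towards some ideal outcome. We have $\xi\in\mathcal K(y)^+$ if and only if $\xi(y)\ge\sup\xi(I)$. So $\mathcal K$ is flat.

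**Lemma 3.3.** *Let $\mathcal K$ be flat and $d\in\mathcal K(y)$. Then $d\in\mathcal K(z)$ for all $z\in\Omega\cap(y+\mathbb Rd)$.*

*Proof.* Let $d\ne0$. The points $v$ of this interval with $d\in\mathcal K(v)$ form a relatively closed set. We show that it is also open.

Let $d\in\mathcal K(v)$ and $z=v+td$ with $t\ne0$ small. By pointedness and continuity,

$$\alpha:=\operatorname{dist}(d,\mathcal K(z))<\operatorname{dist}(-d,\mathcal K(z))=:\beta.$$

Suppose that $\alpha>0$. By (2.1) there are $\xi,\eta\in\mathcal K(z)^+$ of norm one with $\xi(d)=-\alpha$ and $\eta(d)=\beta$. They are linearly independent, so some $n\in Y$ has $\xi(n)=0$ and $\eta(n)=1$.

For $s\downarrow1$, put $z_s:=v+std$ and choose $\eta_s\in\mathcal K(z_s)^+$ with $\eta_s\to\eta$. Fix $s>1$ close to $1$. The point

$$w:=z+\frac{(s-1)t\,\eta_s(d)}{\eta_s(n)}\,n$$

lies in $\Omega$ and satisfies $\xi(w)=\xi(z)$ and $\eta_s(w)=\eta_s(z_s)$. By flatness, $\xi,\eta_s\in\mathcal K(w)^+$. Hence

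$$\zeta:=\xi+\frac{\alpha}{s\,\eta_s(d)}\,\eta_s\in\mathcal K(w)^+ .$$

Since $\zeta(w-v)=-t\alpha+t\alpha=0$, flatness gives $\zeta\in\mathcal K(v)^+$. This contradicts $\zeta(d)=-\alpha+\alpha/s<0$. □

For flat $\mathcal K$, the conditions $b-a\in\mathcal K(a)$ and $b-a\in\mathcal K(b)$ are therefore equivalent. We write $a\le b$ for them. By a *level function* we mean a function $h=\xi(\cdot-y)$ with $y\in\Omega$ and $\xi\in\mathcal K(y)^+$.

**Proposition 3.4.** *Let $\mathcal K$ be flat.*

(i) *If $a\le b$ and $h$ is a level function, then $h(b)\le0$ implies $h(a)\le0$, and $h(b)<0$ implies $h(a)<0$.*

(ii) *The relations $\le$, $\preccurlyeq_u$ and $\preccurlyeq_l$ are transitive.*

(iii) *Let $B\subseteq\Omega$ be nonempty and convex, and either compact or open. For every $a\in\Omega\setminus B^\downarrow$ there is $\xi\in\mathcal K(a)^+$ with $\xi<\xi(a)$ on $B^\downarrow$. In particular, $B^\downarrow$ is convex.*

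(iv) *For $y,z\in\Omega$ and $d\in\mathcal K(y)$, there is $\mu\in\mathbb R$ with $|\mu|\le\|d\|/r(y)$ and $d+\mu(z-y)\in\mathcal K(z)$.*

*Proof.* (i) Otherwise $\xi(b-a)<0$ and $h$ vanishes at some $w\in[a,b]$. But $\xi\in\mathcal K(w)^+$ by flatness, and $b-a\in\mathcal K(w)$ by Lemma 3.3.

(ii) Let $a\le b\le c$. By (i), $\xi(a)\le\xi(c)$ for all $\xi\in\mathcal K(c)^+$, so $a\le c$. The set relations inherit transitivity.

(iii) The sets $B$ and $a+\mathcal K(a)$ are disjoint. Separation gives $\xi\in\mathcal K(a)^+$ with $\xi<\xi(a)$ on $B$, and (i) extends this inequality to $B^\downarrow$.

(iv) Otherwise some $\xi\in\mathcal K(z)^+$ is negative on the compact segment formed by these vectors. This means that $\xi(d)<-|\xi(z-y)|\,\|d\|/r(y)$. Then $w:=y+\frac{\xi(z-y)}{\xi(d)}d$ lies in $\Omega$, and $\xi(w)=\xi(z)$. So $\xi\in\mathcal K(w)^+$ and $d\in\mathcal K(w)$, which contradicts $\xi(d)<0$. □

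The next theorem says that the flat structures are those whose coderivative only rescales multipliers.

**Theorem 3.5.** *Let $Y$ be an Asplund space. Then $\mathcal K$ is flat if and only if*

$$D^*\mathcal K(y,d)(y^*)\subseteq\{\lambda y^*:\ |\lambda|\le\|d\|/r(y)\}\tag{3.2}$$

*for all $(y,d)\in\operatorname{Gr}\mathcal K$ and $y^*\in Y^*$. The same is true with $\hat D^*$ in place of $D^*$.*

*Proof.* Let $\mathcal K$ be flat, $x^*\in\hat D^*\mathcal K(y,d)(y^*)$ and $u\in Y$. For small $s>0$, Proposition 3.4(iv) provides points $(y+su,d+\mu_ssu)$ of the graph with $|\mu_s|\le\|d\|/r(y)$. Hence

$$x^*(u)\le\frac{\|d\|}{r(y)}\,|y^*(u)|\qquad(u\in Y).$$

This inequality passes to limiting normals and implies (3.2).

Conversely, assume (3.2) for $\hat D^*$. Let $y,z,\xi$ satisfy the premises of (1.1), and put $u:=z-y$. By (2.1),

$$g(w):=\inf_{d\in\mathcal K(w)}\big(\xi(d)+\tfrac12\|d\|^2\big)=-\tfrac12\rho(w)^2,\qquad\rho(w):=\operatorname{dist}(\xi,\mathcal K(w)^+).$$

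The function $g$ is continuous, and the infimum may be restricted to $\|d\|\le\rho(w)$. We claim that

$$|x^*(u)|\le2\|u\|\,|g(w)|/r(w)\qquad(w\in\Omega,\ x^*\in\hat\partial g(w)).\tag{3.3}$$

Fix $w$, $x^*$ and $\varepsilon>0$, and write $\rho=\rho(w)$. For small $\delta\in(0,\varepsilon)$, the convex function

$$\psi(w',d):=\xi(d)+\tfrac12\|d\|^2-x^*(w'-w)+\varepsilon\|w'-w\|$$

has infimum $g(w)$ on $\{(w',d)\in\operatorname{Gr}\mathcal K:\|w'-w\|\le2\delta\}$. Choose $d_0\in\mathcal K(w)$ with $\|d_0\|\le\rho$ and $\psi(w,d_0)\le g(w)+\delta^2$. Ekeland's principle gives a point $p$ within $\delta$ of $(w,d_0)$ that locally minimizes $\psi+\delta\|\cdot-p\|$ on the graph. The fuzzy sum rule then gives $x_1^*\in\hat D^*\mathcal K(w_1,d_1)(\zeta)$ with

$$\|w_1-w\|\le2\varepsilon,\quad\|d_1\|\le\rho+2\varepsilon,\quad\|x_1^*-x^*\|\le3\varepsilon,\quad\|\zeta-\xi\|\le\rho+4\varepsilon.$$

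Since $\xi(u)=0$, the hypothesis yields $|x_1^*(u)|\le(\rho+2\varepsilon)(\rho+4\varepsilon)\|u\|/r(w_1)$. Letting $\varepsilon\downarrow0$ proves (3.3).

Put $g_0(s):=g(y+su)$. By (3.3) and the mean value theorem, there is $c>0$ such that

$$|g_0(s')-g_0(s)|\le c\,(s'-s)\max_{[s,s']}|g_0|\qquad(0\le s<s'\le1).$$

As $g_0(0)=0$, steps shorter than $1/c$ show that $g_0\equiv0$. Thus $\xi\in\mathcal K(z)^+$. □

We now solve (1.1) on the whole space and in two standard classes of models.

**Theorem 3.6.**

(i) *If $\Omega=Y$, then $\mathcal K$ is flat if and only if it is constant.*

(ii) *Let $Y$ be a Hilbert space with $\dim Y\ge3$. Let $\mathcal K(y)=\{d:\|d\|\le\langle\ell(y),d\rangle\}$, where $\ell$ is continuous and $\|\ell(y)\|>1$. Then $\mathcal K$ is flat if and only if there are $\lambda\in\mathbb R$ and $c_0\in Y$ with*

$$c(y):=\frac{\ell(y)}{\sqrt{\|\ell(y)\|^2-1}}=\lambda y+c_0\qquad(y\in\Omega).$$

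(iii) *Let $Y=\mathbb R^m$ with $m\ge3$. Let $v_1,\dots,v_k$ be continuous maps such that $v_1(y),\dots,v_k(y)$ span the extreme rays of $\mathcal K(y)$, without repetition. Then $\mathcal K$ is flat if and only if there are $\lambda_i\in\mathbb R$ and $c_i\in\mathbb R^m$ such that $v_i(y)$ is a positive multiple of $\lambda_iy+c_i$ for all $i$ and $y$.*

*Proof.* Part (i) follows from Proposition 3.4(iv) with $r\equiv\infty$.

In (ii) we have $\mathcal K(y)^+=\{\xi:\|\xi\|\le\langle c(y),\xi\rangle\}$. For the maps listed in (ii) and (iii), membership in $\mathcal K(y)^+$ thus depends only on $\xi$ and $\xi(y)$. So these maps are flat. Assume from now on that $\mathcal K$ is flat.

(ii) Call a pair of distinct points $(y,z)$ *good* if the component of $c(y)$ orthogonal to $z-y$ has norm greater than one. This is an open condition. By flatness, $\mathcal K(y)^+$ and $\mathcal K(z)^+$ have the same section by $(z-y)^\perp$. For a good pair, this section is a solid circular cone in a space of dimension at least two, so it determines that component. Hence $c(z)-c(y)\in\mathbb R(z-y)$.

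Given $y_0$, take a small $u\ne0$ orthogonal to $c(y_0)$, and put $y:=y_0-u$ and $z:=y_0+u$. For all $w$ near $y_0$, the pairs $(y,z)$, $(y,w)$ and $(w,z)$ are good. If $w$ is off the line through $y$ and $z$, the three factors of proportionality agree, because $w-y$ and $z-w$ are independent. By continuity, $c$ has the stated form near $y_0$. Connectedness of $\Omega$ completes the proof.

(iii) Fix $i$ and put $L_y:=y+\mathbb Rv_i(y)$. Now call $(y,z)$ *good* if $z\notin L_y$ and some $\xi$ vanishes at $z-y$ and $v_i(y)$ and is positive at $v_j(y)$ and $v_j(z)$ for all $j\ne i$. This is again an open condition.

For a good pair, $\xi\in\mathcal K(z)^+$ by flatness. The nonzero vector $v_i(y)+\mu(z-y)\in\mathcal K(z)$ from Proposition 3.4(iv) is annihilated by $\xi$, so it is a multiple of $v_i(z)$. Thus $L_y$ and $L_z$ are distinct and coplanar. They meet in one point of projective space.

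Given $y_0$, let $\xi$ expose the ray of $v_i(y_0)$ in $\mathcal K(y_0)$, and take a small $u\in\ker\xi\setminus\mathbb Rv_i(y_0)$. With $y,z,w$ as in (ii), the three pairs are good. If $w$ is outside the plane of $L_y$ and $L_z$, then $L_w$ can meet both lines only at their common point. By continuity and connectedness, all the lines $L_w$ with $w\in\Omega$ pass through one projective point. That point is outside $\Omega$, since $v_i$ is continuous and nowhere zero. Hence $v_i(y)$ is a multiple of some $\lambda_iy+c_i$, with a factor of constant sign. □

## 4. Relationships between local and global solutions

The first lemma is a version, for variable cones, of Rådström's cancellation law [19].

**Lemma 4.1.** *Let $\mathcal K$ be flat, let $A,B\subseteq\Omega$ be nonempty, compact and convex, and let $0<\lambda\le1$. If $B\preccurlyeq_u(1-\lambda)B+\lambda A$, then $B\preccurlyeq_uA$.*

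*Proof.* Put $M:=\operatorname{conv}(A\cup B)$ and choose $\rho>0$ with $M+2\rho\mathbb B\subseteq\Omega$. Let $V:=M+\rho\operatorname{int}\mathbb B$ and $\Delta:=\operatorname{diam}V$. The open convex sets $A_t:=(1-t)A+tV$ increase with $t\in(0,1]$. Let

$$t_0:=\inf\{t\in(0,1]:B\subseteq A_t^\downarrow\}.$$

If $t_0=0$, then for each $b\in B$ the closed set $b+\mathcal K(b)$ has distance zero from the compact set $A$. Hence $B\subseteq A^\downarrow$.

Suppose that $t_0>0$. Take $t_0/2\le t<t_0\le t'\le1$ with $B\subseteq A_{t'}^\downarrow$. The difference $t'-t$ can be made arbitrarily small. By Proposition 3.4(iii), there is a level function $h$, with linear part of norm one, that is negative on $A_t$ and vanishes at some point of $B$. Then

$$h\le-t\rho\ \text{ on }A,\qquad h\le(t'-t)\Delta\ \text{ on }A_{t'}.$$

Let $b\in B$ with $h(b)>0$, and choose $c\in A_{t'}$ with $b\le c$. If $c\ne b$, the point $c':=c+\rho(c-b)/\|c-b\|$ lies in $\Omega$ and satisfies $b\le c'$. So $h(c')>0$ by Proposition 3.4(i). Whether or not $c=b$, it follows that

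$$h(b)\le(1+\|c-b\|/\rho)\,h(c)\le(1+\Delta/\rho)(t'-t)\Delta.$$

For small $t'-t$, the function $h$ is therefore negative on $(1-\lambda)B+\lambda A$. By the hypothesis and Proposition 3.4(i), it is negative on $B$, a contradiction. □

If $\mathcal K$ is not flat, one decision variable and two scenarios already produce a local solution that is not global.

**Proposition 4.2.** *Suppose that $\mathcal K$ is not flat. Then there are $y,w,a\in\Omega$ and $\xi\in\mathcal K(y)^+$ with $\xi(w)<\xi(y)<\xi(a)$ and the following property. In the linear problem*

$$S=[0,1],\qquad F(x)=\operatorname{conv}\{(1-x)y+xa,\ (1-x)w+xa\},\tag{4.1}$$

*the point $0$ is locally strictly minimal but not minimal w.r.t. $\preccurlyeq_u$. If $\mathcal K$ is solid, one can also arrange that $F(1)\prec_uF(0)$.*

*Proof.* We first find points with $\xi(w)<\xi(y)<\xi(a)$ such that

- (α) $w-y\notin\mathcal K(b)$ for all $b\in[y,w]$;
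- (β) $a\in w-\mathcal K(w)$;
- (γ) $a-b\notin\mathcal K(a)$ for some $b\in[y,w]$.

Take $y,z,\xi$ violating (1.1). Replace $y$ by the last point of $[y,z]$ at which $\xi$ belongs to the dual cone. By pointedness, $\sigma(z-y)\notin\mathcal K(y)$ for some sign $\sigma$. After moving $z$ towards $y$, we have $\sigma(z-y)\notin\mathcal K(b)$ for all $b\in[y,z]$, and still $\xi\notin\mathcal K(z)^+$.

Choose $d\in\mathcal K(z)$ with $\xi(d)<0$, scaled so that $z-d\in\Omega$ and $-d\notin\mathcal K(z-d)$. Take $w$ near $z$ with $\xi(w)<\xi(y)$, and take $a\in w-\mathcal K(w)$ near $z-d$. Then $\xi(a)>\xi(y)$, condition (β) holds, and (γ) holds with $b=w$. Moreover, $u:=w-y$ satisfies $\sigma u\notin\mathcal K(b)$ for all $b\in[y,w]$.

If (α) fails, then $\sigma=-1$. Let $w_1$ be the first point of $[y,w]$ with $u\in\mathcal K(w_1)$. We have $w_1\ne y$, because $\xi(u)<0$. For small $\varepsilon>0$, the point $a_1:=y-\varepsilon u\in\Omega$ satisfies

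$$a_1\in w_1-\mathcal K(w_1),\qquad\xi(a_1)>\xi(y),\qquad a_1-y\notin\mathcal K(a_1).$$

Redefine $w$ as a point of $(y,w_1)$ near $w_1$, and $a$ as a point of $w-\mathcal K(w)$ near $a_1$. All the requirements now hold. If $\mathcal K$ is solid, a further small change of $a$ gives $a\in w-\operatorname{int}\mathcal K(w)$.

By (β) and (γ), the point $0$ is not minimal. Suppose that $F(x_k)\preccurlyeq_uF(0)$ for a sequence $x_k\downarrow0$. Apply this to $y+x_k(a-y)\in F(x_k)$. There are $s_k\in[0,1]$ with

$$s_k(w-y)-x_k(a-y)\in\mathcal K(y+s_k(w-y)).$$

Divide by $s_k+x_k$ and pass to a subsequence with $s_k\to s$ and $s_k/(s_k+x_k)\to\theta$. Then

$$\theta(w-y)-(1-\theta)(a-y)\in\mathcal K(y+s(w-y)).$$

If $s>0$, then $\theta=1$, contrary to (α). If $s=0$, then $\xi$ is negative at an element of $\mathcal K(y)$, which is also impossible. □

**Theorem 4.3.** *For the relation $\preccurlyeq_u$, the following statements are equivalent.*

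(a) *$\mathcal K$ is flat.*

(b) *$B^\downarrow$ is convex for every compact convex set $B\subseteq\Omega$.*

(c) *In every $u$-convex problem, each local minimal solution is minimal.*

(d) *In every problem of the form (4.1), the point $0$ is minimal whenever it is locally strictly minimal.*

*If $\Omega=Y$, these statements hold if and only if $\mathcal K$ is constant.*

*Proof.* Proposition 3.4(iii) gives (a)⇒(b), Proposition 4.2 gives (d)⇒(a), and (c)⇒(d) is clear.

(b)⇒(d). If $F(x_0)\subseteq F(0)^\downarrow$ for some $x_0>0$, then $F(x)\subseteq\operatorname{conv}(F(0)\cup F(x_0))\subseteq F(0)^\downarrow$ for $0<x\le x_0$. So $0$ is not locally strictly minimal.

(a)⇒(c). Let $\bar x$ be locally minimal, and let $A:=F(x)\preccurlyeq_uB:=F(\bar x)$. Put $x_\lambda:=(1-\lambda)\bar x+\lambda x$. Since $B^\downarrow$ is convex,

$$F(x_\lambda)\preccurlyeq_u(1-\lambda)B+\lambda A\preccurlyeq_uB.$$

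For small $\lambda>0$, transitivity and local minimality give $B\preccurlyeq_uF(x_\lambda)$. Hence $B\preccurlyeq_u(1-\lambda)B+\lambda A$, and Lemma 4.1 yields $B\preccurlyeq_uA$.

The last assertion is Theorem 3.6(i). □

**Remark 4.4.** The domination maps in [15] need not be cone-valued. On $\Omega=Y$, this freedom does not avoid the rigidity. Let $\mathcal K$ be continuous with closed values such that $\mathcal K(y)+\mathcal K(y)\subseteq\mathcal K(y)$ and $\mathcal K(y)\cap(-\mathcal K(y))=\{0\}$. Suppose that local strictly minimal solutions of linear problems w.r.t. $\preccurlyeq_u$ are strictly minimal. For $d\in\mathcal K(y)$, the problem $F(x)=\{y-xd\}$ on $[0,1]$ gives $x_k\downarrow0$ with $x_kd\in\mathcal K(y)$. Additivity and closedness then make $\mathcal K(y)$ a convex cone. So $\mathcal K$ is constant by Theorem 4.3.

For the lower relation, analogous conclusions hold under additional assumptions. Call a cone $C$ *smooth* if $\{\xi\in C^+:\xi(d)=0\}$ is $\{0\}$ or a ray for each $d\in C\setminus\{0\}$.

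**Theorem 4.5.** *If $\mathcal K$ is flat, then local strictly minimal solutions of $l$-convex problems w.r.t. $\preccurlyeq_l$ are strictly minimal.*

*Conversely, let $\mathcal K$ be solid and let $\preccurlyeq_l$ be transitive. Suppose that local strictly minimal solutions w.r.t. $\preccurlyeq_l$ are minimal for all single-valued affine maps $F:[0,1]\to\Omega$. Then the following hold.*

(i) *If $\Omega=Y$, then $\mathcal K$ is constant.*

(ii) *If $Y$ is Asplund and all the cones $\mathcal K(y)$ are smooth, then $\mathcal K$ is flat.*

*Proof.* For flat $\mathcal K$, the relation $a\le b$ implies $(1-\lambda)b+\lambda a\le b$. So $A\preccurlyeq_lB$ implies $(1-\lambda)B+\lambda A\preccurlyeq_lB$. The first assertion follows from (3.1) and transitivity.

For the converse, we first prove the conclusion of Lemma 3.3. Let $0\ne d\in\mathcal K(y)$ and $z:=y+d\in\Omega$. We have $-d\notin\mathcal K(z)$, since otherwise transitivity would give $y-\varepsilon d\in y+\mathcal K(y)$ for small $\varepsilon>0$. So $0$ is not minimal for $F(x)=z-xd$. By the hypothesis, $d\in\mathcal K(z-x_kd)$ for a sequence $x_k\downarrow0$. Hence $d\in\mathcal K(z)$.

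For the backward direction, let $d\in\operatorname{int}\mathcal K(z)$. Suppose that $v=z-td\in\Omega$, with $t>0$, is the first point at which $d\notin\operatorname{int}\mathcal K(v)$. Then $d\in\mathcal K(v)$, and transitivity gives $\Omega\cap(z+\mathcal K(z))\subseteq v+\mathcal K(v)$. So $z+\varepsilon d$ is interior to $v+\mathcal K(v)$ for small $\varepsilon>0$, a contradiction. Approximation covers all $d\in\mathcal K(z)$. We may therefore use the notation $\le$ as before.

(i) If $y\le z$, then $z+\mathcal K(z)\subseteq y+\mathcal K(y)$ and $y-\mathcal K(y)\subseteq z-\mathcal K(z)$. Comparing recession cones gives $\mathcal K(y)=\mathcal K(z)$. For $e\in\operatorname{int}\mathcal K(y)$, the map $\mathcal K$ is thus constant on the neighborhood $y-e+\mathcal K(y)$ of $y$. Hence it is constant on $Y$.

(ii) We verify (3.2) for $\hat D^*$. Let $x^*\in\hat D^*\mathcal K(y,d)(y^*)$. If $d=0$, then $x^*=0$, because the graph contains $\Omega\times\{0\}$.

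Let $d\ne0$, $|t|<r(y)/\|d\|$ and $y':=y+td$. For $k\in\mathcal K(y')\cup\{-d\}$ and small $s>0$, we have $d+sk\in\mathcal K(y')$. Therefore $(y-tsk,d+sk)\in\operatorname{Gr}\mathcal K$. It follows that $y^*+tx^*$ belongs to $\mathcal K(y')^+$ and vanishes at $d$.

For small $k\in\mathcal K(y)$, we have $y'\le y\le y+k$ if $t\le0$, and $y-k\le y\le y'$ if $t\ge0$. Thus $\mathcal K(y)\subseteq\mathcal K(y')+\mathbb Rd$, and so $y^*+tx^*\in\mathcal K(y)^+$. By smoothness, all these functionals lie on one ray. This gives (3.2), and Theorem 3.5 applies. □

**Example 4.6.** Smoothness cannot be omitted in (ii). Order the open positive orthant of $\mathbb R^3$ by the criteria $y_1$, $y_2$ and $y_3/y_1$. Then

$$\mathcal K(y)=\{d:\ d_1\ge0,\ d_2\ge0,\ y_1d_3\ge y_3d_1\}.$$

Each criterion is constant or strictly monotone on every segment, so the other hypotheses hold. The functional $(-1,1,1)$ takes the same value at $(1,1,1)$ and $(2,2,1)$, but belongs to the dual cone only at the first of these points.

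## 5. Optimality conditions

Throughout this section, $\mathcal K$ is solid.

### 5.1. A necessary and sufficient multiplier rule

Let $B\subseteq\Omega$ be nonempty, compact and convex. A partition of unity gives a continuous map $e$ on $B$ with $e(b)\in\operatorname{int}\mathcal K(b)$. Define

$$T:=\{(b,\xi):b\in B,\ \xi\in\mathcal K(b)^+,\ \xi(e(b))=1\},$$

$$T_u:=\{(b,\xi)\in T:\xi(b)=\max\xi(B)\},\qquad T_l:=\{(b,\xi)\in T:\xi(b)=\min\xi(B)\}.$$

There is $\rho>0$ with $e(b)+\rho\mathbb B\subseteq\mathcal K(b)$ for all $b\in B$, so $T$ is bounded. By lower semicontinuity of $\mathcal K$, it is closed, and hence compact, in the product of the norm and weak$^*$ topologies. Support functions of compact sets are weak$^*$ continuous on bounded sets, so $T_u$ and $T_l$ are compact too.

The next lemma carries the comparison by support functions of [14] over to flat structures.

**Lemma 5.1.** *Let $\mathcal K$ be flat. Then*

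$$\operatorname{int}B^\downarrow=B^\Downarrow=\{a\in\Omega:\ \xi(a)<\xi(b)\text{ for all }(b,\xi)\in T_u\}.$$

*Moreover, a nonempty compact convex set $A\subseteq\Omega$ satisfies $A\prec_lB$ if and only if $\min\xi(A)<\xi(b)$ for all $(b,\xi)\in T$.*

*Proof.* The conditions $b-a\in\operatorname{int}\mathcal K(a)$ and $b-a\in\operatorname{int}\mathcal K(b)$ are equivalent, since each says that $(a,b)$ is interior to the graph of $\le$. The last assertion now follows by separating $A$ from $b-\operatorname{int}\mathcal K(b)$.

Let $W$ be the third set in the display. Proposition 3.4(i) gives $B^\Downarrow\subseteq\operatorname{int}B^\downarrow\subseteq W$. Suppose that $a\in W\setminus B^\Downarrow$. On a segment from a point of $B^\Downarrow$ to $a$, let $a'$ be the first point outside $B^\Downarrow$. Then $a'\in W$, and $a'\le b$ for some $b\in B$.

The sets $B$ and $a'+\operatorname{int}\mathcal K(a')$ are disjoint. So some nonzero $\xi\in\mathcal K(a')^+$ satisfies $\max\xi(B)\le\xi(a')\le\xi(b)$. Equality holds throughout, and flatness gives $\xi\in\mathcal K(b)^+$. After normalization, $(b,\xi)\in T_u$. This contradicts $a'\in W$. □

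The multiplier rule uses the following assumption, in which $t\in\{u,l\}$. The cone $Q$ is the cone $\hat{\mathcal Q}(\bar x)$ of [15].

**(C$_t$)** The set $S$ is convex, contains $\bar x$, and lies in an open convex set $U\subseteq X$. The map $F:U\rightrightarrows\Omega$ has nonempty compact convex values and is bounded near $\bar x$. It satisfies (3.1) on $U$ for the fixed cone $Q:=\bigcap_{b\in F(\bar x)}\mathcal K(b)$.

Take $B:=F(\bar x)$, and put

$$\varphi^u_\xi(x):=\max\xi(F(x)),\qquad\varphi^l_\xi(x):=\min\xi(F(x)).$$

Under (C$_t$), the function $\varphi^t_\xi$ is convex and continuous at $\bar x$ for every $\xi\in Q^+$.

**Theorem 5.2.** *Let $\mathcal K$ be flat and assume* (C$_t$)*. Then $\bar x$ is weakly minimal w.r.t. $\preccurlyeq_t$ if and only if*

$$0\in\overline{\operatorname{conv}}^{\,w^*}\bigcup_{(b,\xi)\in T_t}\partial\varphi^t_\xi(\bar x)+N(S,\bar x).\tag{5.1}$$

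*If $\mathcal K$ is not flat, there is a linear problem satisfying* (C$_u$) *in which (5.1) holds for $t=u$ at a point that is neither weakly minimal nor minimal.*

*Proof.* Let $\Phi(x)$ be the maximum of $\varphi^t_\xi(x)-\xi(b)$, taken over $T_u$ if $t=u$ and over $T$ if $t=l$. By Lemma 5.1, $F(x)\prec_tB$ if and only if $\Phi(x)<0$.

If $T_t=\emptyset$, then $B\prec_tB$, and both statements fail. Otherwise $\Phi(\bar x)=0$, and $T_t$ is the set of active indices. Weak minimality then says that $\bar x$ minimizes the convex function $\Phi$ on $S$. Since $\Phi$ is continuous at $\bar x$, this is equivalent to $0\in\partial\Phi(\bar x)+N(S,\bar x)$.

The functions under the maximum are convex and continuous at $\bar x$, and they depend continuously on an index from a compact set. So $\partial\Phi(\bar x)$ is the weak$^*$ closed convex hull of the subdifferentials of the active functions [22, Theorem 2.4.18]. This proves the equivalence.

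For the last assertion, extend (4.1) to an open interval containing $[0,1]$. After normalization, $(y,\xi)\in T_u$, and $\varphi^u_\xi$ has derivative $\xi(a-y)>0$ at $0$. So (5.1) holds there, and Proposition 4.2 completes the proof. □

For $t=l$, the graph of $F+Q$ is convex and $\partial\varphi^l_\xi(\bar x)=D^*(F+Q)(\bar x,b)(\xi)$ for $(b,\xi)\in T_l$. In that case (5.1) is a coderivative rule. For neither relation does it contain a derivative of $\mathcal K$.

### 5.2. The dichotomy

Let $Y=\mathbb R^m$, and let $\operatorname{Gr}\mathcal K$ be *semialgebraic over $\mathbb Q$*, that is, a finite Boolean combination of sets defined by polynomial inequalities with rational coefficients. The structure $\mathcal K$ is fixed and is not part of the input.

**Problem $V(\mathcal K)$.** The input consists of a linear problem with rational data, with $S$ given by inequalities, a rational point $\bar x\in S$, and a rational $\varepsilon>0$ such that $F(S)+\varepsilon\mathbb B\subseteq\Omega$. The required answer is

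- *yes* if $\bar x$ is weakly minimal w.r.t. $\preccurlyeq_u$;
- *no* if $F(x)+\varepsilon\mathbb B\prec_uF(\bar x)$ for some $x\in S$.

In the remaining cases, either answer is allowed. All numbers are encoded in binary.

**Theorem 5.3.** *Let $m\ge3$, and let $\mathcal K$ be solid and semialgebraic over $\mathbb Q$.*

(i) *If $\mathcal K$ is flat, then $V(\mathcal K)$ is solvable in polynomial time.*

(ii) *If $\mathcal K$ is not flat, then $V(\mathcal K)$ is coNP-hard. So is deciding whether a given point of a linear problem is minimal, whether it is strictly minimal, and whether it is weakly minimal w.r.t. $\preccurlyeq_u$.*

*In particular, if $\Omega=\mathbb R^m$, then* (ii) *applies to every nonconstant $\mathcal K$.*

The proof of (ii) rests on the fact that every failure of flatness produces a saddle in the boundary of some set $B^\downarrow$.

**Lemma 5.4.** *Under the assumptions of Theorem 5.3*(ii)*, and after a rational translation, the following objects exist:*

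- *a polytope $B\subseteq\Omega$ with rational vertices, such that $0\in B\ne\{0\}$ and $\mathcal K(0)\cap\operatorname{span}B=\{0\}$;*
- *linearly independent functionals $\xi,\tau,\gamma$ with real algebraic coefficients;*
- *a constant $c>0$.*

*They can be chosen so that, with $\phi(a):=\xi(a)-\tau(a)\gamma(a)$, every $a$ with $\|a\|\le1/c$ satisfies*

$$a\in B^\downarrow\ \Longrightarrow\ \phi(a)\le c\|a\|^3,\tag{5.2}$$

$$\tau(a)\ge0,\ \ \phi(a)<-c\|a\|^3\ \Longrightarrow\ a\in B^\Downarrow.\tag{5.3}$$

*Proof.* We use standard facts on stratifications and dimensions of semialgebraic sets [3].

*Step 1: a smooth point at which flatness fails.* Let $\Lambda:=\{(y,\zeta):y\in\Omega,\ \zeta\in\mathcal K(y)^+\}$. Its interior is given by $\zeta\in\operatorname{int}\mathcal K(y)^+$ and is dense in $\Lambda$. Its boundary $\Sigma$ in $\Omega\times\mathbb R^m$ has the fibres $\operatorname{bd}\mathcal K(y)^+$, which have dimension $m-1$. Thus $\dim\Sigma=2m-1$.

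There is a relatively closed semialgebraic set $Z\subseteq\Sigma$ with $\dim Z\le2m-2$, outside which $\zeta\ne0$ and $\Sigma$ is an analytic hypersurface that projects submersively to $\Omega$. To obtain it, remove the lower-dimensional strata, the points with $\zeta=0$, and the fibres over the closure of the set of critical values of the projection. Near each point of $\Sigma\setminus Z$ we have $\Lambda=\{G\ge0\}$, where $G$ is analytic and the partial derivative $G_\zeta$ is nonzero. Computing the normal cone of $\mathcal K(y)^+$ gives

$$\mathcal K(y)\cap\ker\zeta=\mathbb R_+G_\zeta(y,\zeta)\qquad((y,\zeta)\in\Sigma\setminus Z).\tag{5.4}$$

Let $y_0,z_0,\xi_0$ violate (1.1). For $\zeta\ne0$, let $u(\zeta)$ be the orthogonal projection of $z_0-y_0$ onto $\ker\zeta$. Let $O$ be the set of $(y,\zeta)\in\operatorname{int}\Lambda$ with $y+u(\zeta)\in\Omega$ and $(y+u(\zeta),\zeta)\notin\Lambda$. This set is open, and it contains points near $(y_0,\xi_0)$.

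Consider the map $\Psi(w,\zeta,s):=(w-su(\zeta),\zeta)$, defined for $\zeta\neq0$. The image of $Z\times\mathbb R$ has dimension less than $2m$. By Sard's theorem, some $(y',\xi)\in O$ lies outside this image and is a regular value of $\Psi$ on $(\Sigma\setminus Z)\times\mathbb R$. The segment $s\mapsto(y'+su(\xi),\xi)$, $0\le s\le1$, must meet $\Sigma$. By our choice, it does so transversally at a point $(y,\xi)\notin Z$. Hence $G_y(y,\xi)$ does not vanish on $\ker\xi$.

*Step 2: coordinates.* Put $d:=G_\zeta(y,\xi)\in\ker\xi$. Since $m\ge3$, there is a subspace $E$ with $\ker\xi=E\oplus\mathbb Rd$ on which $G_y(y,\xi)$ does not vanish.

As $d\notin E$, the function $G(y,\cdot)$ has a nonzero derivative along $E^\perp$ at $\xi$. By the implicit function theorem, we can replace $y$ and $E$ by a nearby rational point and a nearby rational subspace, and adjust $\xi\in E^\perp$ so that all the properties above persist. We then translate so that $y=0$.

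By (5.4), $E\cap\mathcal K(0)=\{0\}$. Let $B$ be a small rational polytope that is a neighborhood of $0$ in $E$. By continuity of $\mathcal K$, there is $c_0$ with

$$\|b\|\le c_0\|b-k\|\qquad(b\in B,\ k\in\mathcal K(b)).\tag{5.5}$$

Choose $e\in\operatorname{int}\mathcal K(0)$ with $\xi(e)=1$, so that $\mathbb R^m=E\oplus\mathbb Rd\oplus\mathbb Re$. Define $\tau$ and $\gamma$ by

$$\tau|_E=0,\quad\tau(d)=-1,\quad\tau(e)=0;\qquad\gamma|_E=-G_y(0,\xi)|_E,\quad\gamma(d)=\gamma(e)=0.$$

The functionals $\xi,\tau,\gamma$ are linearly independent.

*Step 3: proof of (5.2).* Let $a=b-k$ be small, with $b\in B$ and $k\in\mathcal K(b)$. Put

$$\zeta:=\xi-\big(\gamma(b)+c_1\|a\|^2\big)\tau-\tau(a)\gamma.$$

By (5.5) and Taylor's formula, $G(b,\zeta)=c_1\|a\|^2+O(\|a\|^2)$. The implied constant does not depend on $c_1$ as long as $c_1\|a\|\le1$. So for a large fixed $c_1$ and all small $a$, we have $\zeta\in\mathcal K(b)^+$. The inequality $\zeta(a)\le\zeta(b)$ then reads $\phi(a)\le c_1\|a\|^2\tau(a)$.

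*Step 4: proof of (5.3).* For small $b\in E$, the implicit function theorem gives an analytic function $\sigma(b)=\gamma(b)+O(\|b\|^2)$ with $G(b,\xi-\sigma(b)\tau)=0$. By (5.4), there is an analytic selection $d(b)\in\mathcal K(b)$ with

$$d(0)=d,\qquad\tau(d(b))=-1,\qquad\xi(d(b))=-\sigma(b).$$

The map $(b,t,\rho)\mapsto a:=b-td(b)-\rho e$ is a local diffeomorphism at the origin. In these coordinates,

$$\tau(a)=t,\qquad\xi(a)=t\sigma(b)-\rho,\qquad\gamma(a)=\gamma(b)+O(|t|\,\|b\|).$$

Hence $\phi(a)=-\rho+O(\|a\|^3)$. For large $c$, the premises of (5.3) give $t\ge0$ and $\rho>0$. Since $b$ is near $0$, we have $b\in B$ and $td(b)+\rho e\in\operatorname{int}\mathcal K(b)$. So $a\in B^\Downarrow$.

Finally, for the fixed polytope $B$, the required properties of $(\xi,\tau,\gamma,c)$ form a first-order formula with rational coefficients. By the Tarski–Seidenberg principle, it has a real algebraic solution. □

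*Proof of Theorem 5.3.* (i) Put $B:=F(\bar x)$, let $e_1,\dots,e_m$ be the unit vectors, and consider the compact convex set

$$W:=\{x\in S:\ f_j(x)\pm\tfrac\varepsilon2e_i\in B^\downarrow\text{ for all }i,j\}.$$

If $x\in W$, then $F(x)\subseteq\operatorname{int}B^\downarrow=B^\Downarrow$ by convexity and Lemma 5.1. So $W$ is empty in the *yes* case. In the *no* case, $W$ contains a set $x+\theta(S-x)$, where $\log(1/\theta)$ is polynomially bounded in the input size.

We construct a separation oracle for $W$. Given a rational $x$, first test the inequalities of $S$. Then, for each point $a=f_j(x)\pm\frac\varepsilon2e_i\in\Omega$, consider the open set

$$\{\xi\in\operatorname{int}\mathcal K(a)^+:\ \xi(f_{j'}(\bar x))<\xi(a)\text{ for all }j'\}.$$

By Proposition 3.4(i) and (iii), it is nonempty exactly when $a\notin B^\downarrow$. Each of its elements satisfies $\xi<\xi(a)$ on $B^\downarrow$. It therefore separates $x$ from $W$ or shows that $W$ is empty.

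This open set is described by polynomials of bounded degree in a fixed number of variables. Cylindrical algebraic decomposition decides in polynomial time whether it is empty, and finds a rational point in it otherwise [2]. We apply the central-cut ellipsoid method [13, Theorem 3.2.1] in the affine hull of $S$. In polynomial time, it either finds a point accepted by the oracle or shows that the relative volume of $W$ is smaller than the *no* case permits.

(ii) Take the objects from Lemma 5.4. Choose algebraic vectors $a_1,a_2,a_3$ at which $(\tau,\gamma,\xi)$ takes the values $(1,1,0)$, $(1,-1,0)$ and $(0,0,1)$, respectively. For $P=(p,q,s)\in\mathbb R^3$ and rational $\delta>0$, put

$$M_\delta P:=\delta pa_1+\delta qa_2+\delta^2sa_3,\qquad\chi(P):=s-p^2+q^2.$$

Then $\phi(M_\delta P)=\delta^2\chi(P)$ and $\tau(M_\delta P)=\delta(p+q)$.

Let $M$ be a rational matrix with $\|M-M_\delta\|\le\delta^3$. Let $R\ge1$, $\|P\|\le R$ and $\|v\|\le\delta^3$. If $\delta R$ is small, then

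$$\|MP\|=O(\delta\|P\|),\qquad\phi(MP+v)=\delta^2\chi(P)+O(\delta^3\|P\|+\|v\|),$$

and $\tau(MP+v)=\delta(p+q)+O(\delta^3R)$. By Lemma 5.4, every sufficiently large integer $C$, depending only on the fixed data, has the following property. If $C\delta R\le1$ and $\|P\|\le R$, then

$$MP\in B^\downarrow\ \Longrightarrow\ \chi(P)\le C\delta R^2\|P\|,\tag{5.6}$$

$$p+q\ge1,\ \ \chi(P)<-C\delta R^3\ \Longrightarrow\ MP+\delta^3\mathbb B\subseteq B^\Downarrow.\tag{5.7}$$

*The instance.* Consider a 3-SAT formula in $n$ variables, and put

$$\eta:=\frac1{36n^2},\qquad R:=7n^2,\qquad\delta:=\frac{\eta}{2CR^3},\qquad\varepsilon:=\delta^3.$$

Represent the literals by $x_i$ and $-x_i$. Let $S$ consist of the points $(\lambda,x)\in[0,1]\times\mathbb R^n$ such that $|x_i|\le\lambda$ for all $i$ and the three literals of each clause have sum at least $-\lambda$. Define linear functions of $(\lambda,x)$ by

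$$P_0:=(\lambda,\ 0,\ (1-\eta)\lambda),\qquad P_i:=\big(x_i,\ 2i\lambda,\ (\tfrac12-4i^2)\lambda\big)\quad(1\le i\le n).$$

On $S$ they satisfy $\|P_i\|\le\lambda R$. Let $F(\lambda,x)$ be the convex hull of the points $MP_0,\dots,MP_n$ and $(1-\lambda)b+MP_0$, where $b$ runs through the vertices of $B$.

This is a linear problem with $F(0,0)=B$, and the point to be tested is $(0,0)$. For large $C$, we have $F(S)+\varepsilon\mathbb B\subseteq\Omega$. The instance is computable in polynomial time, because only finitely many fixed algebraic numbers have to be approximated.

*If $(0,0)$ is not strictly minimal, the formula is satisfiable.* Let $F(\lambda,x)\preccurlyeq_uB$ with $(\lambda,x)\in S\setminus\{(0,0)\}$. Then $\lambda>0$, and (5.6) gives $\chi(P_i)\le\eta\lambda/2$ for all $i$. Since $\chi(P_0)=\lambda(1-\eta-\lambda)$, we obtain $1-\lambda\le2\eta$. For $i\ge1$ we have $\chi(P_i)=\lambda/2-4i^2\lambda(1-\lambda)-x_i^2$, and so

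$$x_i^2\ge\lambda\big(\tfrac12-8n^2\eta-\tfrac\eta2\big)\ge\frac\lambda4\ge\frac{\lambda^2}4.$$

Three negative literals in one clause would thus have sum at most $-3\lambda/2$, which is infeasible. Hence the signs of the $x_i$ satisfy the formula.

*If the formula is satisfiable, the answer is no.* Let $x\in\{-1,1\}^n$ be a satisfying assignment. Then $(1,x)\in S$ and $F(1,x)=M\operatorname{conv}\{P_0,\dots,P_n\}$. Write $P_i=(p_i,q_i,s_i)$. We have

$$\chi(P_0)=-\eta,\qquad\chi(P_i)=-\tfrac12\quad(i\ge1),\qquad|p_i-p_j|\le2\le|q_i-q_j|\quad(i\ne j).$$

For every convex combination, it follows that

$$\chi\Big(\sum_i\mu_iP_i\Big)=\sum_i\mu_i\chi(P_i)+\sum_{i<j}\mu_i\mu_j\big((p_i-p_j)^2-(q_i-q_j)^2\big)\le-\eta.$$

Also $p_i+q_i\ge1$ for all $i$. By (5.7), $F(1,x)+\varepsilon\mathbb B\prec_uB$. In particular, $(0,0)$ is not weakly minimal.

It is not minimal either. Fix $b\in B\setminus\{0\}$. Since $-b\notin\mathcal K(0)$, we have $a-b\notin\mathcal K(a)$ for all $a$ near $0$. For large $C$, this gives $B\not\preccurlyeq_uF(1,x)$.

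Strict minimality implies the other two properties here. For weak minimality this uses $B\not\prec_uB$, which holds because (5.2) excludes $0\in\operatorname{int}B^\downarrow$. Each of the three properties is therefore equivalent to unsatisfiability of the formula, and satisfiable formulas give *no* instances of $V(\mathcal K)$. □

## 6. Conclusions

For continuous structures with closed, convex, pointed cones, flatness decides whether local solutions of convex worst-case problems are global. For solid cones, it also decides whether the multiplier rule is sufficient. For solid structures that are semialgebraic over $\mathbb Q$, in dimension at least three, it separates polynomial verification from coNP-hardness. A model with variable cones that is to keep these properties must therefore be posed on a proper subset of the outcome space, as in Example 3.2.

We have not settled the complexity of $V(\mathcal K)$ for nonflat planar structures, the corresponding question for the lower relation, or the classification of discontinuous structures.
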